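# Root-n Estimation of Shift Intervention Effects with Almost as Many Covariates as Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A shift intervention replaces the dose a unit would naturally receive by a known function of that dose. Identifying its effect often requires adjusting for many confounders, while existing estimators need the confounders to be few, or their influence to be sparse or smooth.

We remove this requirement for continuous doses that follow a canonical generalized linear model. For any fixed number of treatment stages, we give an exactly unbiased estimator that converges at the rate $n^{-1/2}$ whenever leverages stay away from one. The number $p$ of covariates may be any fixed fraction of the sample size $n$ below one. No outcome model, sparsity or covariate distribution is assumed. For one Gaussian dose we also determine the limits of the problem. We find the exact efficiency bound, which exceeds the classical semi-parametric bound, and we characterize the designs that admit a uniformly consistent estimator. In balanced designs, root-$n$ estimation is possible if and only if $p/n$ stays away from one, and consistent estimation is possible if and only if $n-p=n^{1-o(1)}$.

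## 1 INTRODUCTION

Many causal questions ask what would happen if current practice were adjusted, for instance if every patient received a somewhat larger dose. Such adjustments are called *shift interventions* or *modified treatment policies* (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013; Richardson and Robins, 2013; Díaz et al., 2023). Sani et al. (2020) distinguish *shift interventions on the treated* (SITs) from *shift interventions as policies* (SIPs), and characterize when each is identified. For one treatment, they give an estimator that is root-$n$ consistent if a treatment model of fixed dimension is correct, even when the outcome model is wrong. Their application adjusts for about 150 variables. Richer records make identification more credible, so it matters how many variables such a guarantee can tolerate.

This question has mostly been studied for binary treatments. With a logistic treatment model and no outcome model, Su et al. (2023) show that inverse weighting needs $n\gtrsim p^2$, and give a correction valid for $n\gtrsim p^{3/2}$, up to logarithms. Wang and Shah (2020) allow larger $p$ under sparsity. When $p$ is proportional to $n$, the treatment model cannot be estimated consistently. Results in that regime use a linear or generalized linear outcome model, and most also restrict the covariate distribution (Cattaneo et al., 2018; Celentano and Wainwright, 2023; Chen et al., 2024; Jiang et al., 2025). Celentano and Wainwright observe that a correct treatment model then no longer protects the usual doubly robust estimator against a wrong outcome model.

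In this paper we show that for shifts of continuous doses this protection can be recovered. The method is itself a shift intervention, applied to the whole sample. To learn what happens when one unit's dose is raised, we also shift the doses of the other units, so that the sufficient statistic of the treatment model does not move. The extra shifts do not affect the first unit's outcome, and they remove the unknown coefficients from the likelihood ratio.

We prove that the resulting estimator is unbiased and root-$n$ consistent, with any fixed number of stages. To our knowledge, this is the first such guarantee for shift effects with $p$ proportional to $n$. For one Gaussian dose we then prove asymptotic normality, derive the efficiency bound, and give a necessary and sufficient condition for consistent estimation.

Several ingredients have precedents. Rosenbaum (1984) and Huang and Janson (2020) use sufficient statistics to remove unknown coefficients from tests. Arkhangelsky and Imbens (2024) use them to remove group level confounding. In the Gaussian case our weight is a classical unbiased estimator of an exponential of a normal mean (Stefanski, 1989), and weights that are correct only on average appear in McCaffrey et al. (2013). Section 5 uses Hermite truncation and moment matching in the spirit of Cai and Low (2011).

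## 2 PRELIMINARIES

We observe $n$ independent units, which need not be identically distributed. Unit $i$ yields $(L_{i1},A_{i1},\ldots,L_{iT},A_{iT},Y_i)$, with covariates $L_{it}$, doses $A_{it}\in\mathbb R^d$, and an outcome $Y_i\in[-1,1]$. Let $C_{it}$ be everything recorded on unit $i$ before $A_{it}$.

Given shift functions $f_1,\ldots,f_T$, set $Q_{i,T+1}=Y_i$ and define recursively

$$\mu_{it}(a,C_{it})=\mathbb E[Q_{i,t+1}\mid A_{it}=a,C_{it}],\qquad Q_{it}=\mathbb E[\mu_{it}(f_t(A_{it}),C_{it})\mid C_{it}].$$

Our target is $\beta=n^{-1}\sum_i\mathbb E Q_{i1}$. In a fully observed causal model, this is the mean response to a SIP, by Theorem 1 of Sani et al. (2020). For $T=1$ and $d>1$, it is the mean response to a SIT on $d$ treatments with baseline confounding, by their Theorem 2.

**Assumption 1.** The density of $A_{it}$ given $C_{it}$ is proportional to

$$\exp\{a^\top\theta_{it}-\varphi_t(a)\},\qquad \theta_{it}=\Gamma_t x_{it}.$$

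Here $x_{it}\in\mathbb R^p$ is a known function of $C_{it}$, the matrix $\Gamma_t$ is unknown, and $\varphi_t\in C^2(\mathbb R^d)$ satisfies $\|\nabla^2\varphi_t\|\le\Lambda$.

This covers Gaussian linear regression for a dose or its logarithm, as well as skewed and multimodal families. The size of $\Gamma_t$ is unrestricted. We first take $\varphi_t$ as known, and relax this in Theorem 2.

**Assumption 2.** Each $f_t$ is a $C^1$ diffeomorphism of $\mathbb R^d$, possibly depending on $C_{it}$, with $|f_t(a)-a|\le\Delta$ and $J_t:=|\det\nabla f_t^{-1}|\le B$.

### Leverage

Fix a stage and drop the index $t$. Let $X$ have rows $x_i^\top$, and let $M$ be the orthogonal projection onto the complement of its column space. The *leverage* of unit $i$ is $1-M_{ii}$. It is observable, and its average is $p/n$ when $X$ has rank $p$. If $M_{ii}>0$, define $v_i\in\mathbb R^n$ by $v_{ij}=M_{ij}/M_{ii}$. Then

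$$v_{ii}=1,\qquad \sum_j v_{ij}x_j=0,\qquad |v_i|^2=1/M_{ii}.\tag{1}$$

The *Gaussian model* is the case $T=d=1$ with a fixed design of rank $p$, doses $A_i\sim N(x_i^\top\gamma,1)$, and $f(a)=a+\delta$ for a fixed $\delta\ne0$. We then write $\mu_i(a)=\mathbb E[Y_i\mid A_i=a]$. These functions may vary arbitrarily between units.

The usual weights already fail in this model. With $\gamma$ fitted by least squares they equal $\exp\{\delta(MA)_i-\delta^2/2\}$, and have mean $\exp\{-\delta^2(1-M_{ii})/2\}$. The weighted mean of $Y\equiv1$ therefore has a bias that does not vanish when $p$ is proportional to $n$.

## 3 ESTIMATION BY COMPENSATED SHIFTS

Suppose we shift the dose of unit $i$ by $u$, and that of each other unit $j$ by $v_{ij}u$. By (1), the sufficient statistic $\sum_jA_jx_j^\top$ is unchanged. The likelihood ratio of the shifted sample to the observed sample is therefore free of $\Gamma$. It equals

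$$R_i=J(A_i)\exp\Big[\sum_{j=1}^n\{\varphi(A_j)-\varphi(A_j-v_{ij}u_i)\}\Big],\qquad u_i=A_i-f^{-1}(A_i).\tag{2}$$

Fix $\eta\in(0,1]$. At stage $t$, let $R_{it}$ be given by (2) if $M_{t,ii}\ge\eta$, and let it be zero otherwise. Define

$$\hat\beta=\frac1n\sum_{i=1}^nY_i\prod_{t=1}^TR_{it},\qquad \pi_n=\frac1n\sum_{i,t}\mathbb P(M_{t,ii}<\eta).$$

The estimator needs one projection per stage and no sample splitting.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $K$ depending only on $(\Lambda,\Delta,B,d,\eta)$ such that, for all $n$ and $p$,*

$$\mathbb E|\hat\beta-\beta|\le K^T\big(n^{-1/2}+\pi_n^{1/2}\big).$$

*If $\pi_n=0$, then $\mathbb E\hat\beta=\beta$ and $\operatorname{Var}\hat\beta\le K^T/n$.*

For example, suppose that at each stage the $x_{it}$ are i.i.d. centered Gaussian vectors with any nonsingular covariance. Then $M_{t,ii}$ has the $\mathrm{Beta}((n-p)/2,p/2)$ distribution. If $p/n\le\kappa<1$ and $\eta<1-\kappa$, then $\pi_n$ is exponentially small and $\hat\beta$ is root-$n$ consistent.

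The main work is the variance bound. Each weight depends on all $n$ doses, and none of them converges to the true density ratio.

### Hidden Variables

Suppose units come in groups, such as the patients of one physician, and $x_{it}$ includes the group indicators. Let each group have a hidden variable that enters the treatment model through the group's coefficient, and affects covariates and outcomes arbitrarily. If units are independent given these variables, Theorem 1 applies conditionally on them.

Groups of two suffice. With no other covariates, $M_{ii}=1/2$, and the weight for adding $\delta$ to the first dose in a pair is

$$\exp\{\varphi(A_1)-\varphi(A_1-\delta)+\varphi(A_2)-\varphi(A_2+\delta)\}.$$

The latent projection here contains a bow arc, so the effect is not identified non-parametrically. Identification comes from Assumption 1, as in Arkhangelsky and Imbens (2024). Theorem 1 also permits crossed groupings, many further covariates, and feedback over time.

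### Unknown Dispersion and Shape

Suppose that at each stage $\varphi=\sum_{k=1}^q\alpha_k\phi_k$, where $\alpha$ is unknown and the $\phi_k$ are known $C^2$ functions with bounded Hessians. We estimate $\alpha$ by a projected form of score matching (Hyvärinen, 2005). Let $D_k$ be $M$ times the $n\times d$ matrix with rows $\nabla\phi_k(A_j)^\top$. Using the Frobenius inner product and norm, set

$$\Omega_{kl}=\langle D_k,D_l\rangle,\qquad h_k=\sum_jM_{jj}\operatorname{tr}\nabla^2\phi_k(A_j),\qquad \hat\alpha=\Omega^{-1}h.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with fixed constants, and fix $T$, $\eta$ and the $\phi_k$. Suppose that at each stage $\mathbb E|D_k|^2=O(n)$ for all $k$, and $\|\Omega^{-1}\|=O_P(1/n)$. Then $\hat\alpha-\alpha=O_P(n^{-1/2})$, and using $\hat\alpha$ in (2) changes $\hat\beta$ by $O_P(n^{-1/2})$.*

For a scalar Gaussian dose with unknown variance, $1/\hat\alpha$ is the usual residual variance. The conditions then hold whenever $p/n$ stays away from one.

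## 4 INFERENCE AND EFFICIENCY

In the Gaussian model, $v_i^\top A$ is the leave-one-out least squares residual, and

$$R_i=\exp\{\delta v_i^\top A-\delta^2/(2M_{ii})\},\qquad \mathbb ER_i^2=\exp(\delta^2/M_{ii}).$$

**Theorem 3.** *In the Gaussian model, suppose $\min_iM_{ii}\ge\eta$ for a fixed $\eta>0$. Then*

$$\operatorname{Var}\hat\beta\le(1+|\delta|/\eta)^2\,n^{-2}\sum_i\mathbb E(R_iY_i)^2\le(1+|\delta|/\eta)^2e^{\delta^2/\eta}/n.$$

*If $\liminf n\operatorname{Var}\hat\beta>0$, then $(\hat\beta-\beta)/\operatorname{sd}(\hat\beta)$ converges in distribution to $N(0,1)$. In that case, for each $z>0$, the interval*

$$\hat\beta\pm z\,(1+|\delta|/\eta)\,n^{-1}\Big(\sum_iR_i^2Y_i^2\Big)^{1/2}$$

*has asymptotic coverage at least $\mathbb P(|N(0,1)|\le z)$.*

No smoothness of the dose response curves is needed.

Given working regressions $\mu_i^0$, fixed or fitted on independent data, define

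$$\hat\beta_{\rm aug}=\frac1n\sum_i\big[\mu_i^0(A_i+\delta)+R_i\{Y_i-\mu_i^0(A_i)\}\big].$$

This is the estimator of Sani et al. (2020) with our weights. Provided the expectations exist, it is doubly robust in finite samples. It is unbiased if the treatment model is correct and no weight is set to zero. It is also unbiased if $\mathbb E\mu_i^0(a)=\mu_i(a)$ for all $a$, as for least squares in a correct linear model, since the weighted residuals then have mean zero.

We now show that it is efficient. Let $Y_i=\mu_i(A_i)+\zeta_i$, where the $\zeta_i$ are i.i.d. $N(0,\sigma^2)$ and independent of $A$. For this result only, outcomes are unbounded. The target is the mean response in the sample at hand, $\beta^\circ=n^{-1}\sum_i\mu_i(A_i+\delta)$.

**Theorem 4.** *In the Gaussian model, suppose $\min_iM_{ii}\ge\eta$ for a fixed $\eta>0$. Fix functions $\mu_i^0$, and let $r_n\to0$ with $\sqrt n\,r_n\to\infty$. Then*

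$$\inf_{\tilde\beta}\ \sup_{\gamma,\ \max_i\|\mu_i-\mu_i^0\|_\infty\le r_n}n\,\mathbb E(\tilde\beta-\beta^\circ)^2=\frac{\sigma^2}{n}\sum_{i=1}^n\exp\Big(\frac{\delta^2}{M_{ii}}\Big)+o(1).$$

*The infimum is over all estimators, and $\hat\beta_{\rm aug}$ attains it up to $o(1)$.*

The efficient influence function for fixed $p$ gives the value $\sigma^2e^{\delta^2}$ for this target. If all leverages tend to $\kappa$, the bound is instead $\sigma^2e^{\delta^2/(1-\kappa)}$. No estimator avoids this inflation, even when the outcome regression is known to within $n^{-1/2}\log n$.

## 5 THE LIMITS OF ESTIMATION

We now let leverages approach one. In the Gaussian model, let $\mathcal R_n=\inf_{\tilde\beta}\sup\mathbb E(\tilde\beta-\beta)^2$, where the supremum is over $\gamma$ and all conditional laws of $Y_i\in[-1,1]$ given $A_i$. Let $N(\eta)=\#\{i:M_{ii}<\eta\}$. Call a sequence of designs *balanced* if $\min_iM_{ii}\ge c_1(n-p)/n$ for a fixed $c_1>0$.

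**Theorem 5.** *For any sequence of designs, $\mathcal R_n\to0$ if and only if $N(n^{-\epsilon})=o(n)$ for every $\epsilon>0$. For balanced designs:*

- *$\mathcal R_n=O(1/n)$ if and only if $\limsup p/n<1$.*
- *If $n/(n-p)=(\log n)^{s+o(1)}$ with $s>1$, then $\mathcal R_n=n^{-1/s+o(1)}$.*
- *$\mathcal R_n\to0$ if and only if $n-p=n^{1-o(1)}$.*

*The lower bounds in these three statements hold without balance.*

Thus the range of $p$ in Theorem 1 cannot be enlarged. The threshold for consistency also differs from that in linear regression, where $n-p\to\infty$ suffices to estimate the coefficient of $A$. Here no design with $n-p=n^{0.99}$ admits a uniformly consistent estimator.

### A Note On Discrete Doses

Compensation needs room to move the other doses. With finitely many levels this fails, for a reason familiar from short panels (Chernozhukov et al., 2013; see also Zeng et al., 2024). We record the version for shifts.

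**Proposition 6.** *Let doses take values in $\{0,\ldots,k\}$, with probabilities $p_\theta(a)\propto e^{a\theta-\varphi(a)}$ for a known $\varphi$. Let $x_i$ indicate groups of a fixed size $g\ge2$, and let $f$ be any map of $\{0,\ldots,k\}$ to itself other than the identity. Then no estimator of $\beta$ is uniformly consistent, although every leverage equals $1/g$.*

## 6 CONCLUSIONS

We showed that the effect of shifting a continuous dose can be estimated at the root-$n$ rate with proportionally many covariates, using only a generalized linear treatment model. For one Gaussian dose, leverages determine both the efficiency bound and whether consistent estimation is possible.

The results have limits. The constant in Theorem 1 grows exponentially with the number of stages. Theorems 3 to 5 concern one Gaussian dose with known variance, and the interval in Theorem 3 is conservative. We have not treated a fully non-parametric $\varphi$, or studied numerical performance.

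## References

D. Arkhangelsky and G. W. Imbens. Fixed effects and the generalized Mundlak estimator. *Review of Economic Studies*, 91, 2024.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

M. D. Cattaneo, M. Jansson, and W. K. Newey. Inference in linear regression models with many covariates and heteroscedasticity. *JASA*, 113, 2018.

M. Celentano and M. J. Wainwright. Challenges of the inconsistency regime: Novel debiasing methods for missing data models. arXiv:2309.01362, 2023.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143, 2009.

X. Chen, L. Liu, and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.

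V. Chernozhukov, I. Fernández-Val, J. Hahn, and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 81, 2013.

I. Díaz and M. J. van der Laan. Population intervention causal effects based on stochastic interventions. *Biometrics*, 68, 2012.

I. Díaz, N. Williams, K. L. Hoffman, and E. J. Schenck. Nonparametric causal effects based on longitudinal modified treatment policies. *JASA*, 118, 2023.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli*, 1, 1995.

S. Haneuse and A. Rotnitzky. Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine*, 32, 2013.

D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Annals of Statistics*, 48, 2020.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

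K. Jiang, R. Mukherjee, S. Sen, and P. Sur. A new central limit theorem for the augmented IPW estimator: Variance inflation, cross-fit covariance and beyond. *Annals of Statistics*, 53, 2025.

D. F. McCaffrey, J. R. Lockwood, and C. M. Setodji. Inverse probability weighting with error-prone covariates. *Biometrika*, 100, 2013.

T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington, 2013.

P. R. Rosenbaum. Conditional permutation tests and the propensity score in observational studies. *JASA*, 79, 1984.

N. Sani, J. J. R. Lee, and I. Shpitser. Identification and estimation of causal effects defined by shift interventions. In *UAI*, PMLR 124, 2020.

L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics, Theory and Methods*, 18, 1989.

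F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102, 2023.

Y. Wang and R. D. Shah. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661, 2020.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## 7 Supplement

Part A proves three lemmas, and Part B proves the results in the main text. Throughout, $\|\cdot\|_r$ is the $L^r$ norm, $\|\cdot\|$ is the operator norm, and $K$ may change from line to line.

We use the following standard inequalities.

- *Efron–Stein* (Boucheron et al., 2013). If $S$ is a function of independent $O_1,\ldots,O_n$ and $\mathbb E_j$ integrates out $O_j$, then $\operatorname{Var}S\le\sum_j\|S-\mathbb E_jS\|_2^2$.
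- *Poincaré* (Boucheron et al., 2013). If $F$ is a locally Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.
- *Second order Poincaré* (Chatterjee, 2009). If also $F\in C^2$ and $\mathbb EF^4<\infty$, its total variation distance to the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E|\nabla F|^4\,\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F$.
- *Van Trees* (Gill and Levit, 1995). In a regular model with constant Fisher information $I$, the prior proportional to $\cos^2(\pi t/2t_0)$ on $[-t_0,t_0]$ gives a quadratic Bayes risk for $t$ of at least $1/(I+\pi^2/t_0^2)$.

### 7.1 A. Auxiliary Results

Set $U_{ij}=v_{ij}$ if $i\ne j$ and $M_{ii}\ge\eta$, and $U_{ij}=0$ otherwise. Then

$$\|U\|\le1/\eta,\qquad \|(U_{ij}^2)_{ij}\|\le1/\eta^2.\tag{3}$$

The first bound holds because $M$ and its diagonal part both lie between $0$ and $I$, so their difference has norm at most one. The second holds because all row and column sums are at most $1/\eta^2$.

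**Lemma 1.** *Consider one stage with a fixed design, under Assumptions 1 and 2. Let $O_1,\ldots,O_n$ be independent, and let $A_i$ and $Z_i$ be functions of $O_i$, with $|Z_i|\le w_i$ for constants $w_i$. Put $z_i(a)=\mathbb E[Z_i\mid A_i=a]$. Then*

$$\mathbb E R_iZ_i=\mathbb I(M_{ii}\ge\eta)\,\mathbb Ez_i(f(A_i)),\qquad \mathbb ER_i^2\le K,\qquad \operatorname{Var}\sum_iR_iZ_i\le K\sum_iw_i^2.$$

*Proof:* Let $p_j$ be the density of $A_j$. Put $\ell_j(u)=p_j(A_j-u)/p_j(A_j)$ and $s_j=\nabla\varphi(A_j)-\theta_j$. By Taylor's theorem,

$$|\log\ell_j(u)-u^\top s_j|\le\Lambda|u|^2/2.$$

Since $\mathbb E\ell_j(u)=1$, it follows that $\mathbb Ee^{u^\top s_j}\le e^{\Lambda|u|^2/2}$ for all $u$. Hence $\mathbb E\ell_j(u)^2\le e^{3\Lambda|u|^2}$. Moreover, each moment of $|s_j|$ and of $\sup_{|u|\le\Delta/\eta}\ell_j(u)$ is bounded independently of $\theta_j$. The inequality $|e^x-1-x|\le x^2(1+e^x)/2$ then gives

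$$\|\ell_j(u)-1-u^\top s_j\|_2\le K|u|^2\qquad\text{for }|u|\le\Delta/\eta.\tag{4}$$

Suppose $M_{ii}\ge\eta$. By (1), $\sum_jv_{ij}\theta_j=0$, so

$$R_i=J(A_i)\,\ell_i(u_i)\prod_{j\ne i}\ell_j(v_{ij}u_i).$$

Given $O_i$, the factors with $j\ne i$ are independent with mean one. Thus $\mathbb E[R_i\mid O_i]=J(A_i)p_i(f^{-1}(A_i))/p_i(A_i)$. This is the ratio of the density of $f(A_i)$ to that of $A_i$, which proves the first claim. The second follows from $\mathbb E[R_i^2\mid O_i]\le B^2\ell_i(u_i)^2e^{3\Lambda\Delta^2/\eta}$.

For the third claim, put $P_i=R_iZ_i$ and $S=\sum_iP_i$. For $i\ne j$, the product formula gives

$$P_i-\mathbb E_jP_i=(\mathbb E_jP_i)\{\ell_j(U_{ij}u_i)-1\}.$$

Write $\ell_j(U_{ij}u_i)-1=U_{ij}u_i^\top s_j+\rho_{ij}$. Since $u_i$ does not depend on $O_j$, (4) gives $\mathbb E_j\rho_{ij}^2\le KU_{ij}^4$, and

$$S-\mathbb E_jS=(P_j-\mathbb E_jP_j)+s_j^\top\,\mathbb E_j\Big[\sum_iU_{ij}u_iP_i\Big]+\sum_{i\ne j}(\mathbb E_jP_i)\rho_{ij}.$$

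Quantities of the form $\mathbb E_j[\cdot]$ are independent of $O_j$. Jensen's and Minkowski's inequalities therefore give

$$\|S-\mathbb E_jS\|_2\le\|P_j\|_2+K\Big\|\sum_iU_{ij}u_iP_i\Big\|_2+K\sum_iU_{ij}^2\|P_i\|_2.$$

Square and sum over $j$. By (3) and $|u_i|\le\Delta$, each of the three terms contributes at most $K\sum_i\|P_i\|_2^2\le K\sum_iw_i^2$. The Efron–Stein inequality completes the proof. □

**Lemma 2.** *Let $O_1,\ldots,O_n$ be independent, where $O_j$ consists of a standard Gaussian vector $\xi_j$ and further independent randomness. Let $Z_j$ be a bounded function of $O_j$. Let the $F_i$ be smooth functions of $(\xi_1,\ldots,\xi_n)$, and let $\nabla_j$ be the gradient in $\xi_j$. Then*

$$\operatorname{sd}\sum_iZ_iF_i\le\Big(\sum_i\mathbb EZ_i^2F_i^2\Big)^{1/2}+\Big(\sum_j\mathbb E\Big|\sum_{i\ne j}Z_i\nabla_jF_i\Big|^2\Big)^{1/2}.$$

*If the $\xi_j$ are scalar, $F_i=w_i(v_i^\top\xi)$ for $M_{ii}\ge\eta$, and $F_i=0$ otherwise, the last term is at most $\eta^{-1}\{\sum_i\mathbb EZ_i^2w_i'(v_i^\top\xi)^2\}^{1/2}$.*

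*Proof:* In the $j$th Efron–Stein term, separate the summand $i=j$ from the others. Its contribution has norm at most $\|Z_jF_j\|_2$. The others depend on $O_j$ only through $\xi_j$, so the Poincaré inequality applies to their sum. Combine the two bounds by Minkowski's inequality. The final claim follows from (3). □

Both lower bounds use a prior under which the outcome depends on a variable that the doses reveal only through $M$.

**Lemma 3.** *Fix $c\in(0,1)$, and let $\xi,\varepsilon$ be independent $N(0,I_n)$ vectors. Define*

$$\theta=\frac{c}{\sqrt{1-c^2}}(I-M)\xi,\qquad A=\theta+\varepsilon,\qquad W_i(a)=c(a-\theta_i)-\sqrt{1-c^2}\,\xi_i,$$

*and put $W_i=W_i(A_i)$. Given $\xi$, the doses follow the Gaussian model. Moreover, $W\sim N(0,I_n)$, $W_i(A_i+\delta)=W_i+c\delta$, and $(I-M)W$ is independent of $(A,MW)$.*

*Proof:* The vector $\theta$ lies in the column space of $X$, and $W=c\varepsilon-\sqrt{1-c^2}\,\xi$. All variables are jointly Gaussian, and $\operatorname{Cov}(W,A)=cI-c(I-M)=cM$. Hence $(I-M)W$ is uncorrelated with both $A$ and $MW$. □

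### 7.2 B. Proofs

**Proof of Theorem 1.** Let $\mathcal F_t=\sigma(C_{1t},\ldots,C_{nt})$. Put $\Pi_{it}=\prod_{s\le t}R_{is}$, with $\Pi_{i0}=1$, and $S_t=\sum_i\Pi_{i,t-1}Q_{it}$. Then $S_{T+1}=n\hat\beta$, $\mathbb ES_1=n\beta$, and $\operatorname{Var}S_1\le n$.

Given $\mathcal F_t$, the stage $t$ design and all $\Pi_{i,t-1}$ are fixed. The pairs $O_i=(A_{it},L_{i,t+1})$, with $L_{i,T+1}=Y_i$, are conditionally independent. Apply Lemma 1 with $Z_i=\Pi_{i,t-1}Q_{i,t+1}$ and $w_i=\Pi_{i,t-1}$. By induction $\mathbb E\Pi_{it}^2\le K^t$, and

$$\mathbb E\operatorname{Var}(S_{t+1}\mid\mathcal F_t)\le nK^t,\qquad \mathbb E[S_{t+1}\mid\mathcal F_t]=S_t-\sum_i\Pi_{i,t-1}Q_{it}\,\mathbb I(M_{t,ii}<\eta).$$

By Cauchy–Schwarz, the last sum has expected absolute value at most $n(K^{t-1}\pi_n)^{1/2}$. Summing over $t$ and enlarging $K$ gives the first claim. If $\pi_n=0$, then $S_t$ is a martingale, which gives the second. □

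**Proof of Theorem 2.** Condition on $\mathcal F_t$. The doses have joint density proportional to $e^{-\Phi}$, where $\Phi(a)=\sum_j\{\varphi(a_j)-a_j^\top\theta_j\}$. Regard $D_k$ as a vector field on $\mathbb R^{nd}$. Since $M$ annihilates the matrix with rows $\theta_j^\top$,

$$(\Omega\alpha-h)_k=\langle D_k,\nabla\Phi\rangle-\operatorname{div}D_k.$$

For a smooth compactly supported field $D$, two integrations by parts give

$$\mathbb E(\langle D,\nabla\Phi\rangle-\operatorname{div}D)^2=\mathbb E\big[\langle D,\nabla^2\Phi\,D\rangle+\operatorname{tr}\{(\nabla D)^2\}\big]\le\Lambda\mathbb E|D|^2+\mathbb E|\nabla D|^2.$$

The inequality extends to $D_k$ by cutoff, mollification and Fatou's lemma. The Jacobian of $D_k$ has bounded operator norm, so its squared Frobenius norm is $O(n)$. Hence $\Omega\alpha-h=O_P(\sqrt n)$ and $\hat\alpha-\alpha=O_P(n^{-1/2})$.

If $M_{ii}\ge\eta$, using $\hat\alpha$ changes $\log R_i$ by $\sum_k(\hat\alpha_k-\alpha_k)e_{ik}$. By Taylor's theorem and (1),

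$$e_{ik}=\sum_j\{\phi_k(A_j)-\phi_k(A_j-v_{ij}u_i)\}=u_i^\top(D_k)_i/M_{ii}+O(1),$$

uniformly in $i$. So $\sum_ie_{ik}^2=O_P(n)$ over these units.

Let $E_i$ be the total change in $\log\Pi_{iT}$, with $E_i=0$ if $\Pi_{iT}=0$. Then $\sum_iE_i^2=O_P(1)$, and the change in $\hat\beta$ is at most

$$n^{-1}e^{\max_i|E_i|}\Big(\sum_i\Pi_{iT}^2\Big)^{1/2}\Big(\sum_iE_i^2\Big)^{1/2}=O_P(n^{-1/2}).\qquad\square$$

**Proof of Theorem 3.** Put $\varepsilon=A-X\gamma$, so that $v_i^\top A=v_i^\top\varepsilon$. The variance bound is Lemma 2 with $w_i'=\delta w_i$.

For normality, we first smooth the outcomes. Write $\varepsilon=c\xi+\lambda\xi'$, where $\xi,\xi'$ are independent $N(0,I_n)$ vectors, $\lambda=1/\log n$ and $c=\sqrt{1-\lambda^2}$. Let

$$\tilde R_i=\exp\{c\delta v_i^\top\xi-c^2\delta^2|v_i|^2/2\},\qquad F_i=R_i-\tilde R_i.$$

Then $\mathbb EF_i^2=O(\lambda^2)$, and the gradient of $F_i$ in $(\xi_j,\xi_j')$ is $\delta v_{ij}(cF_i,\lambda R_i)$. Lemma 2 and (3) give $\operatorname{Var}\sum_iY_iF_i=O(\lambda^2n)=o(n)$. It therefore suffices to treat $\sum_i\tilde R_iY_i=S'+S''$, centered at its mean, where

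$$S'=\sum_i\tilde R_iy_i(\xi_i),\qquad S''=\sum_i\tilde R_i\{Y_i-y_i(\xi_i)\},\qquad y_i(\xi_i)=\mathbb E[Y_i\mid\xi_i].$$

Each moment of $\tilde R_i$ is bounded uniformly, so $R^*=\max_i\tilde R_i$ has $\|R^*\|_4=n^{o(1)}$.

Given $\xi$, the terms of $S''$ are independent, centered and bounded by $2R^*=o_P(\sqrt n)$. Their total variance $V=\sum_i\tilde R_i^2\operatorname{Var}(Y_i\mid\xi_i)$ has $\operatorname{Var}V=O(n)$, by Lemma 2. Lindeberg's theorem gives, for each $t$,

$$\mathbb E[e^{\mathrm itS''/\sqrt n}\mid\xi]-e^{-t^2\mathbb EV/(2n)}\to0\quad\text{in probability}.$$

Gaussian smoothing gives $|y_i'|\le K/\lambda$ and $|y_i''|\le K/\lambda^2$. With $e_i$ the coordinate vectors,

$$\nabla^2S'=\sum_i\tilde R_i\big\{c^2\delta^2y_i\,v_iv_i^\top+c\delta y_i'(v_ie_i^\top+e_iv_i^\top)+y_i''e_ie_i^\top\big\}.$$

The matrix $(v_{ij})$ has norm at most $1/\eta$. Hence $\|\nabla^2S'\|\le KR^*/\lambda^2$, and likewise $|\nabla S'|\le K\sqrt nR^*/\lambda$. The second order Poincaré bound is thus $n^{1/2+o(1)}/\operatorname{Var}S'$. It tends to zero when $\operatorname{Var}S'\ge n^{3/4}$, and otherwise $(S'-\mathbb ES')/\sqrt n$ is negligible.

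Since $S'$ is a function of $\xi$, the characteristic function of $(S'-\mathbb ES'+S'')/\sqrt n$ is in both cases $\exp\{-t^2(\operatorname{Var}S'+\mathbb EV)/(2n)\}+o(1)$. As $\operatorname{Var}S'+\mathbb EV=n^2\operatorname{Var}\hat\beta+o(n)$, normality follows.

Finally, $\sum_iR_i^2Y_i^2$ has variance $O(n)$ by Lemma 2, and mean of order $n$ by the variance bound and the hypothesis. Its ratio to its mean tends to one in probability, which gives the coverage claim. □

**Proof of Theorem 4.** Subtracting $\mu_i^0$ and rescaling, we may take $\mu_i^0=0$ and $\sigma=1$.

*Upper bound.* We have

$$n(\hat\beta_{\rm aug}-\beta^\circ)=\sum_iR_i\zeta_i+\sum_i\{R_i\mu_i(A_i)-\mu_i(A_i+\delta)\}.$$

The sums are uncorrelated. The first has variance $\sum_i\exp(\delta^2/M_{ii})$. By Lemma 1, the second has mean zero and variance $O(nr_n^2)$.

*Lower bound.* Use the prior of Lemma 3, and reveal $MW$ to the estimator. Fix $t_0,K_0>0$. For $|t|\le t_0$, set

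$$\mu_i(a)=\frac{t}{\sqrt n}G_i(W_i(a)),\qquad G_i(w)=\min\{K_0,e^{\lambda_iw-\lambda_i^2/2}\},\qquad\lambda_i=\frac{c\delta}{M_{ii}}.$$

These regressions lie in the neighborhood for large $n$, and the $G_i$ are uniformly bounded and Lipschitz. Since the $W_i$ are independent, $\sqrt n\beta^\circ$ is within $O(n^{-1/2})$ in $L^2$ of $t\tau_n$, where $\tau_n=n^{-1}\sum_i\mathbb EG_i(W_i+c\delta)$. It suffices to bound the Bayes risk for $t\tau_n$.

Let $g=n^{-1/2}(G_i(W_i))_i$, $\bar g=\mathbb E[g\mid MW]$ and $I_n=\mathbb E|\bar g|^2$. The outcomes are $Y=tg+\zeta$. We compare this experiment with the one in which $Y=t\bar g+\zeta$.

Let $L$ and $\bar L$ be the densities of $Y$ given $(A,MW)$ in the two experiments, relative to $N(0,I_n)$. By Lemma 3, the law of $W$ given $(A,MW)$ depends only on $MW$. Let $W^*$ be a conditionally independent copy, with corresponding vector $g^*$. Gaussian integration gives

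$$\mathbb E\int(L-\bar L)^2\,dN(0,I_n)=\mathbb E\big[e^{t^2g^\top g^*}-2e^{t^2g^\top\bar g}+e^{t^2|\bar g|^2}\big].\tag{5}$$

The variable $g^\top g^*$ is bounded and has mean $I_n$. It is an $O(n^{-1/2})$-Lipschitz function of the Gaussian vector $(W,W^*)$, whose covariance has norm at most two. So its variance is $O(1/n)$. Both $g^\top\bar g$ and $|\bar g|^2$ are conditional expectations of it, and so also concentrate at $I_n$. Thus (5) tends to zero, and so does the total variation distance between the experiments, uniformly in $|t|\le t_0$.

We may clip an estimator to the range of $t\tau_n$. The loss is then bounded, so the two Bayes risks differ by $o(1)$. In the second experiment $\bar g$ is observed and the Fisher information is $I_n$. The van Trees inequality bounds its Bayes risk below by $\tau_n^2/(I_n+\pi^2/t_0^2)$.

Without the truncation at $K_0$, we would have $\mathbb E[G_i(W_i)\mid MW]=\exp\{\lambda_i(MW)_i-\lambda_i^2M_{ii}/2\}$, and

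$$\tau_n=I_n=\frac1n\sum_i\exp(c^2\delta^2/M_{ii}).$$

Since $|\lambda_i|\le|\delta|/\eta$, the effect of truncation vanishes as $K_0\to\infty$, uniformly in $n$. Let $n\to\infty$, then $t_0,K_0\to\infty$, and finally $c\to1$. □

**Proof of Theorem 5.** We prove two finite sample bounds and then compare them. Let $H_l$ denote the Hermite polynomials, normalized so that $\mathbb EH_l(Z)^2=l!$ for $Z\sim N(0,1)$.

*Step 1: upper bound.* For all $\eta\in(0,1]$ and integers $k\ge1$, we claim

$$\sqrt{\mathcal R_n}\le\frac{N(\eta)}n+\frac{|\delta|^k}{\sqrt{k!}}+\frac{1+|\delta|/\eta}{\sqrt n}\Big(\sum_{l<k}\frac{(\delta^2/\eta)^l}{l!}\Big)^{1/2}.\tag{6}$$

Drop the units with $M_{ii}<\eta$, at a cost of $N(\eta)/n$ in bias. For the others, replace $R_i$ by its Taylor polynomial in $\delta$, namely $w_i(v_i^\top A)$ with

$$w_i(z)=\sum_{l<k}\frac{(\delta|v_i|)^l}{l!}H_l(z/|v_i|).$$

By Lemma 1, $\mathbb ER_iY_i=\mathbb E\mu_i(A_i+\delta)$ for every $\delta$. Hence $\mathbb EY_iw_i(v_i^\top A)$ is the Taylor polynomial of the right side. The $k$th derivative of that function is bounded by $\mathbb E|H_k(Z)|\le\sqrt{k!}$, which gives the second term.

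By orthogonality, $\mathbb Ew_i(v_i^\top A)^2$ is at most the sum in (6), and $\mathbb Ew_i'(v_i^\top A)^2$ is at most $\delta^2$ times that sum. Lemma 2 gives the third term.

*Step 2: lower bound.* Let $\mathcal B$ be a set of $b$ units whose average $M_{ii}$ is at most $m$. Let $k\ge\delta^2$ be an integer, and put $a_k=(\delta^2/(16k))^k$. If $ba_k\ge64$, we claim

$$\mathcal R_n\ge\frac{b^2a_k}{192\,n^2}\min\Big\{1,\frac1{2b(2m)^k}\Big\}.\tag{7}$$

First we construct a bounded function whose low order Hermite coefficients vanish. Put $\omega=(2k)^{-1/2}$ and expand $\sin^k(\omega t)=\sum_jc_je^{\mathrm ij\omega t}$. Then $|c_j|=\mathbb P(\Sigma_k=j)$, where $\Sigma_k$ is a sum of $k$ independent fair signs. Define the real function

$$G(w)=2^{-1/2}\sum_jc_je^{j^2\omega^2/2}e^{\mathrm ij\omega w}.$$

We have $|G|\le1$, because

$$\mathbb Ee^{\omega^2\Sigma_k^2/2}=\mathbb E\cosh^k(\omega Z)\le(1-k\omega^2)^{-1/2}=\sqrt2.$$

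Also $\tau(t):=\mathbb EG(Z+t)=2^{-1/2}\sin^k(\omega t)$. Hence $\mathbb EG(Z)H_l(Z)=\tau^{(l)}(0)=0$ for $l<k$. Take $c=2^{-1/2}$ in Lemma 3. Since $|\sin x|\ge|x|/2$ for $|x|\le1/2$, we have $\tau(c\delta)^2\ge a_k/2$.

Next we choose $r=\lceil b/2\rceil$ units $i_1,\ldots,i_r$ in $\mathcal B$ with

$$\operatorname{Var}(W_{i_j}\mid MW,W_{i_1},\ldots,W_{i_{j-1}})\ge1-2m.\tag{8}$$

Given $MW$, the covariance of $(W_i)_{i\in\mathcal B}$ is at most $I$ and has trace at least $b(1-m)$. Conditioning on a further coordinate subtracts a matrix of rank at most one that lies between $0$ and $I$. The trace therefore drops by at most one. After $j<b/2$ steps, one of the remaining coordinates has variance at least $1-bm/(b-j)\ge1-2m$. Greedy selection gives (8).

Let $\kappa^2$ be the minimum in (7). Under the alternative $\mathbb P_1$, each selected outcome is a sign with $\mu_i(a)=\kappa G(W_i(a))$. Under the null $\mathbb P_0$, it is a fair sign. All other outcomes are zero. Both hypotheses use the prior of Lemma 3, so $A$ has the same law under both.

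By (8), the conditional mean of $W_{i_j}$ has variance $\rho^2\le\min(1,2m)$. Conditional expectation multiplies the squared norm of the $l$th Hermite component by $\rho^{2l}$ and preserves orthogonality. Hence

$$\mathbb E\big(\mathbb E[G(W_{i_j})\mid MW,W_{i_1},\ldots,W_{i_{j-1}}]\big)^2\le(2m)^k.$$

Conditioning also on $A$ and the earlier selected outcomes changes nothing, by Lemma 3. A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. By the chain rule and Jensen's inequality, the divergence between the two laws of $(A,Y)$ is at most $r\kappa^2(2m)^k\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Under $\mathbb P_0$, $\beta=0$. Under $\mathbb P_1$, $\beta$ is the conditional expectation of $\kappa n^{-1}\sum_jG(W_{i_j}+c\delta)$ given $\xi$. It has mean $\bar\beta=\kappa r\tau(c\delta)/n$ and variance at most $\kappa^2r/n^2$. Any estimator satisfies $\tilde\beta^2+(\tilde\beta-\bar\beta)^2\ge\bar\beta^2/2$. If its maximal risk is $\mathcal R$, integrating against the common part of the two laws gives

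$$\frac{\kappa^2r^2a_k}{8n^2}\le\frac{\bar\beta^2}4\le\mathbb E_0\tilde\beta^2+\mathbb E_1(\tilde\beta-\bar\beta)^2\le3\mathcal R+\frac{2\kappa^2r}{n^2}.$$

Since $ra_k\ge32$ and $r\ge b/2$, this proves (7).

*Step 3: consistency.* Suppose $N(n^{-\epsilon})=o(n)$ for all $\epsilon>0$. Fix $k$ and take $\eta=n^{-1/(2k+2)}$ in (6). The third term is $O(n^{-1/4})$, so $\limsup\mathcal R_n\le\delta^{2k}/k!$. Letting $k\to\infty$ gives $\mathcal R_n\to0$.

Conversely, suppose $N(n^{-\epsilon})/n$ stays away from zero along a subsequence. Apply (7) to these units, with $m=n^{-\epsilon}$ and a fixed $k>\max(\delta^2,1/\epsilon)$. Then $\mathcal R_n$ stays away from zero along that subsequence.

*Step 4: rates.* Put $\nu=n/(n-p)$, so the average of the $M_{ii}$ is $1/\nu$. Applying (7) to all units with a fixed $k$ shows that $n\mathcal R_n$ is unbounded whenever $\nu$ is. If $\nu$ is bounded and the design is balanced, Theorem 1 gives $\mathcal R_n=O(1/n)$.

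If $\nu=n^{o(1)}$ and the design is balanced, each $N(n^{-\epsilon})$ is eventually zero. If $\nu\ge n^{2\epsilon}$ along a subsequence, Markov's inequality gives $N(n^{-\epsilon})/n\to1$ there. Step 3 then yields the threshold for consistency.

Finally, let $\nu=(\log n)^{s+o(1)}$ with $s>1$, and take $k=\lceil\log n/\log(\nu/2)\rceil$. Then $k=o(\log n)$ and $k\log k=(1/s+o(1))\log n$. So both $a_k$ and $\delta^{2k}/k!$ equal $n^{-1/s+o(1)}$. Since $n(2/\nu)^k\le1$ and $na_k\to\infty$, (7) gives the lower bound.

For the upper bound, take $\eta=c_1/\nu$. Eventually $\delta^2/\eta\ge k$, so the sum in (6) is at most $k(\delta^2/\eta)^k/k!$. As $\eta^{-k}=n^{1+o(1)}$, (6) gives $\mathcal R_n\le n^{-1/s+o(1)}$. □

**Proof of Proposition 6.** Draw the group coefficients independently and uniformly from $[0,1]$. Choose $a^*$ such that $f(a)=a^*$ for some $a\ne a^*$. The function

$$r(\theta)=\sum_{a:f(a)=a^*}p_\theta(a)/p_\theta(a^*)$$

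is analytic and unbounded on $\mathbb R$. The finitely many products $\prod_{j=2}^gp_\theta(a_j)$ are analytic and bounded. So $r$ is not in their span, even on $[0,1]$. Let $\psi\ne0$ be its residual after projection onto that span in $L^2[0,1]$.

Let the first outcome in each group be a sign with mean $\kappa\,\mathbb I(a=a^*)\psi(\theta)/p_\theta(a^*)$ at dose $a$, where $|\kappa|$ is small. Let the other outcomes be zero. By orthogonality, the law of the data does not depend on $\kappa$. By the law of large numbers, $\beta\to(\kappa/g)\int_0^1\psi^2$ in probability. No estimator can be consistent for two different values of $\kappa$. □
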